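# Adaptive Assessment in Stateful Strategic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stateful strategic regression model of Harris, Heidari and Wu, a principal scores an agent for $T$ rounds while his effort accumulates. She sees his features in every round, yet all her rules are fixed in advance. We ask what she gains by letting each rule depend on what she has seen, and answer this for linear effort conversion and long horizons. Under two nondegeneracy conditions, her optimal utility per round converges to the limit of an explicit sequence of linear programs. We give an approximation scheme for this limit and show that no fully polynomial scheme exists unless P = NP.

The gain can be large. Consider a desirable action that raises all features equally and is strictly dominated, so that fixed rules elicit it in only $O(1)$ rounds. If threats can elicit it in at most a fraction $p$ of rounds without accumulation, where $p$ is an explicit ratio, then with accumulation the optimal fraction lies between $1-(1-p)(2p)^{p/(1-2p)}$ and $\sqrt p$. Both bounds exceed $p$, and both are attained. Finally, whenever fixed rules achieve nothing, the principal can obtain the adaptive optimum with no commitment power at all.

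## 1 Introduction

People who are scored by a published rule direct their effort toward whatever the rule rewards. Kleinberg and Raghavan [11] identified the resulting limit on a single assessment: a monotone rule cannot elicit a *dominated* effort, one whose observable results can be obtained more cheaply. Harris, Heidari and Wu [8] showed that repeated assessment relaxes this limit when desirable effort accumulates faster than gaming. If gaming accumulates just as well, their extra rounds do not help.

Their principal, however, never uses her observations. A teacher can change the weights on the next assessment after seeing the last one. We study how much this is worth.

**Our model of adaptive assessment.** We keep the efforts, states, utilities and per-round rules of [8]. Every score is still a weighted average of the agent's features, with weights shown to him before he acts. The principal cannot pay, fine or dismiss him. The one change is that her choice of weights may be randomized and may depend on earlier features.

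**Example 1.1.** A student's grade is a weighted average of a test mark and a homework mark. A week of studying adds 1 to both marks. A week of drilling on old answer keys adds 3 to the test mark and 2 to the homework mark. All gains are permanent. Under any fixed sequence of weights, he drills every week.

An adaptive teacher can prescribe a schedule, grade on tests while the marks agree with it, and grade on homework from the first disagreement onward. If gains were not retained, she could obtain studying in at most half of the weeks. Since they are retained, her optimal fraction tends to
$$1-\frac1{2\sqrt e}\approx0.697 .$$
The optimal schedule begins with mostly *drilling*. This opens a gap between the two marks, which the student then stands to lose. If we add a narrower form of drilling, worth 3 on tests and 1 on homework, the fraction rises to $1/\sqrt2$.

**Summary of our findings and techniques.** We first characterize the long-run value for arbitrary preferences of the principal (Theorem 3.3). The agent is rewarded on his strongest feature and threatened with his weakest. Because he can later repair a weak feature, the strength of the threat depends on his whole investment history.

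The main difficulty is to obtain exact incentives from approximate ones. We do this with a small lottery that *releases* the agent from monitoring. Together with a sampling argument that does not depend on the dimension, this gives both the existence of the limit and an approximation scheme (Theorem 4.1). A reduction from Max-Cut excludes a fully polynomial scheme (Theorem 4.2).

Nonlinear and secret averaging rules do no better than announced linear ones (Theorem 3.5). Commitment is unnecessary whenever fixed rules achieve nothing (Theorem 3.6). For a single desired action, we find the exact condition under which it can be sustained, and sharp bounds when it cannot (Theorems 4.3 and 4.4).

### 1.1 Related work

Our starting point is [8], though our proofs use none of its results. Huang, Alkarmi and Liu [9, 10] study history-dependent assessment through ladders of classifiers. In [9], the agent has costly effort and a scalar attribute, and higher levels carry larger rewards. Our principal can only move weight between features.

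The closest technical work concerns commitment in repeated games without a state. Zuo and Tang [16] and Collina, Arunachaleswaran and Kearns [3] show that the leader's long-run value is given by one small linear program, constrained by the follower's threat value. We borrow their combination of a prescribed transcript with a threat, which goes back to the folk theorems [1, 2]. With accumulation there is a separate constraint at every date, the order of actions matters at leading order, and the value becomes NP-hard. Dutta's folk theorem for stochastic games [4] assumes that long-run threat values do not depend on the state. That dependence is the source of our gains.

The use of specific investments as hostages is due to Williamson [15], and the deferral of rewards is studied by Ray [14]. Sparsifying strategies by sampling follows Lipton, Markakis and Mehta [12], and also appears in [3]. Dütting, Roughgarden and Talgam-Cohen [5] turn approximate incentives into exact ones by adjusting payments. Our release lottery does this job without payments.

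## 2 Problem formulation

There are $n$ features and $d$ actions. One action is idling, which has no effect and no value, so the agent's budget constraint reads $e_t\in\Delta^d$. We write $\max x$ and $\min x$ for the extreme coordinates of a vector, and $V_j$ for column $j$ of a matrix $V$.

**From effort to features.** Let $W\in\mathbb R_+^{n\times d}$ be the effort conversion matrix, let $\Omega\ge0$ be the diagonal matrix of retention rates, and put $V=W\Omega$. The initial state is zero. The agent's *stock*, features and score are
$$x_t=V\sum_{s\le t}e_s,\qquad o_t=x_{t-1}+We_t,\qquad y_t=\theta_t^\top o_t\quad(\theta_t\in\Delta^n).$$

**Policies and utilities.** The principal commits to an *adaptive policy*. In round $t$ the policy draws a rule $\theta_t$ and a message, using $o_1,\dots,o_{t-1}$ and its own earlier draws. The agent sees both and privately chooses $e_t$. He maximizes $\mathbb E\sum_ty_t$. She receives $\mathbb E\sum_t\lambda^\top e_t$, where $\lambda\in[0,1]^d$ is the diagonal of the matrix $\Lambda$ in [8].

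Let $\mathrm{OPT}_T$ be the supremum of her utility over policies and exact best responses to them. Thus ties favor the principal, as in [8].

**Parameters.** Put $C=\max_{ij}W_{ij}$ and
$$M=\max_{ij}V_{ij},\qquad m=\min_{\theta\in\Delta^n}\max_j\theta^\top V_j=\max_{e\in\Delta^d}\min Ve .$$
Let $\theta^*$ attain the minimum. The agent can grow one feature at rate $M$, and all features together at rate $m$.

**Assumption 2.1.** Throughout the paper:

- (a) $M>m$. We write $\gamma=1-m/M$.
- (b) If $e\in\Delta^d$ and $We=W_j$, then $Ve=V_j$.

Part (a) fails only if some column of $V$ has all its entries equal to $M$. Part (b) says that a perfect imitation of an action leaves the same stock. It holds if all retention rates are equal. It also holds, for arbitrary rates, if no column of $W$ is a convex combination of the others.

## 3 Equilibrium characterization

We divide time and stocks by $T$, and total scores by $T^2$.

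**Definition 3.1 (Paths and slack).** A *path* is a measurable map $e:[0,1]\to\Delta^d$. Its stock is $x(u)=V\int_0^ue$, and its *worth* is $\lambda(e)=\int_0^1\lambda^\top e$. Define
$$R_e(u)=\int_u^1\max x(s)\,ds,\qquad U(x,r)=\sup_{a:[0,r]\to\Delta^d}\int_0^r\min\Big(x+V\int_0^sa\Big)ds .$$
The *slack* of the path at time $u$ is
$$D_e(u)=R_e(u)-U(x(u),1-u).$$

Here $R_e$ is the most the principal can offer for continuing, and $U$ is what the agent can secure by leaving the path. Using $\theta^*$ and a maximin effort, we have
$$U(x,r)\le r\,\theta^{*\top}x+mr^2/2,\qquad U(0,1)=m/2. \tag{1}$$

**Definition 3.2 (Plans).** A word $\mathbf j\in[d]^N$ denotes the path that plays action $j_k$ on $((k-1)/N,k/N]$. Write $D_k(\mathbf j)$ for its slack at time $k/N$. A *plan* is a distribution on $[d]^N$. It is *self-enforcing* if
$$\mathbb E[D_k(\mathbf j)\mid j_1,\dots,j_k]\ge0\qquad(0\le k\le N). \tag{2}$$
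Let $\rho_N$ be the largest expected worth of a self-enforcing plan.

After multiplying (2) by the probability of each prefix, $\rho_N$ is the value of a linear program in $d^N$ variables.

**Theorem 3.3 (Long-run Stackelberg value).** The limit $\rho=\lim_{T\to\infty}\mathrm{OPT}_T/T$ exists. For each $\varepsilon\in(0,1)$ there is an $N_\varepsilon=\tilde O(\gamma^{-8}\varepsilon^{-12})$, independent of $n$ and $d$, such that
$$|\rho-\rho_N|\le4\varepsilon\qquad\text{for all }N\ge N_\varepsilon .$$

*Proof sketch.* Sampling one action from each of $N$ blocks turns equilibrium play into a nearly self-enforcing plan. We then release the agent with small probability to the continuation he likes best. Wherever his slack is small, a release is worth a definite amount to him, so the lottery makes his incentives strict. Strict incentives survive the return to discrete rounds. Appendix A gives the full proof.

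The following two consequences are all we need to evaluate examples.

**Corollary 3.4.**

- (a) If a path satisfies $D_e(u)\ge0$ for all $u$, then $\rho\ge\lambda(e)$.
- (b) For each $\kappa>0$, there is a random path with $\mathbb E\lambda(e)\ge\rho-\kappa$ and $\mathbb ED_e(u)\ge-\kappa$ for all $u$.

### 3.1 Announced linear rules suffice

An *averaging scheme* is any procedure that sends messages and assigns scores with $\min o_t\le y_t\le\max o_t$, using the features seen so far and private randomness. It may be nonlinear or non-monotone, and it need not reveal its rule. Every adaptive policy is an averaging scheme.

**Theorem 3.5.** For each $T$, take an averaging scheme and a response whose expected total score is within $o(T^2)$ of optimal. Then the principal's utility is at most $\rho T+o(T)$.

This is proved together with Theorem 3.3 in Appendix A.

### 3.2 Commitment can be dispensed with

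In the *game without commitment*, each round begins with a public random draw. The principal then posts any rule she likes, and the agent responds.

**Theorem 3.6.** Suppose that no action with $\lambda_j>0$ is ever a best response to a fixed sequence of linear rules. Then for every $\varepsilon>0$ and all large $T$, the game without commitment has a perfect Bayesian equilibrium in which the principal receives at least $(\rho-\varepsilon)T$.

The hypothesis says that the Stackelberg leader of [8] receives zero at every horizon. Reverting to her outcome is therefore the worst possible punishment for the principal, and it makes every adaptive promise credible. See Appendix B.

## 4 Equilibrium computation

**Overview of our solution.** The program for $\rho_N$ does not involve $T$. We solve it once and implement its solution as follows.

**Algorithm 1 (Monitor and release).**

1. Solve (2) for a plan of maximum worth, with $N=N_\varepsilon$ and with $U$ approximated from below to within $M/N$.
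2. Divide the rounds into $N$ blocks. Draw a word from the plan and announce one letter at the start of each block.
3. While the features match the announced actions, put all weight on a largest coordinate of the prescribed stock.
4. After a mismatch, publish a fixed minimax sequence of rules for the remaining rounds.
5. Absent a mismatch, release the agent after $\lfloor(1-\varepsilon)N\rfloor$ blocks. With probability $\varepsilon$, also draw a uniformly random block and release him there if it comes earlier. On release, publish the rules of his favorite continuation and stop monitoring.

**Theorem 4.1 (Approximation scheme).** For rational input, step 1 takes time $d^{O(N_\varepsilon)}$ times a polynomial in the input size, and determines $\rho$ to within $4\varepsilon$. For all large $T$, obeying until release is part of an exact best response, and the principal receives at least $(\rho-8\varepsilon)T-N_\varepsilon$.

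**Theorem 4.2 (No fully polynomial scheme).** Unless P = NP, no algorithm approximates $\rho$ to within $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. This holds even if $\Omega=I$ and $\gamma\ge1/4$.

The proofs are in Appendices A and D. The hardness comes from choosing which feature should be the agent's strongest at each date.

### 4.1 How often can a desired action be elicited?

Suppose the principal values one action $j$ at 1 and all others at 0. Then $\rho$ is the long-run fraction of effort spent on $j$. Put $g=\max_iV_{ij}$.

**Theorem 4.3 (Sustainable actions).** We have $\rho=1$ if and only if $g\ge m$. If $g>m$ and $T>4C/(g-m)$, a deterministic policy with two rules elicits $j$ in each of the first $T-1$ rounds.

So a dominated action can be $(T,T-1)$-implementable in the terminology of [8]. It needs only one entry above the minimax rate.

Now suppose $g<m$. Under fixed rules, with $k$ rounds still to come, action $j$ earns at most $C+gk$ and a maximin effort earns at least $mk$. Thus $j$ is played in only $O(1)$ rounds. Define
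$$p=\frac{M-m}{M-g}\in(0,1),\qquad \varphi(p)=1-(1-p)(2p)^{p/(1-2p)},$$
with $\varphi(1/2)=1-1/(2\sqrt e)$ by continuity.

**Theorem 4.4 (Sharp bounds).** If $g<m$, then $\rho\le\sqrt p$. If moreover $V_{ij}=g$ for every feature $i$, then
$$\varphi(p)\le\rho\le\sqrt p .$$
For all $0\le g<m<M$, the lower and upper bounds are attained, respectively, by $\Omega=I$ and
$$W=\begin{pmatrix}g&M\\ g&m\end{pmatrix},\qquad W=\begin{pmatrix}g&M&M\\ g&m&g\end{pmatrix},$$
where $j$ is the first column and the idle column is omitted.

*Proof sketch.* Postponing a fraction $z$ of desirable effort to the end makes its cost to the agent quadratic in $z$. This gives the square root. The agent may, however, take an early investment and leave. In the worst case the principal must meter that investment so that the slack stays at zero, and the resulting differential equation gives $\varphi$. Appendix C proves both theorems.

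For comparison, remove the state and let the features in round $t$ be $Ve_t$. The agent can secure $m$ per round, while $j$ pays at most $g$ and other actions pay at most $M$. No policy then elicits a fraction above $p$. We have $\varphi(p)>p$ for all $p$, and $\varphi(p)\sim p\ln(1/p)$ as $p\to0$. Accumulation therefore helps by an unbounded factor, even though gaming accumulates too.

Example 1.1 has $p=1/2$. The classroom matrix of [8] with $\Omega=I$ has $p=3/4$, so there $0.863<\rho<0.867$. When $\Omega=I$ and $g<m$, a maximin effort strictly beats $j$ in every round under fixed rules. Theorem 3.6 therefore applies to all these examples.

## 5 Concluding discussion

Each rule in an adaptive policy is monotone, but the total score need not be monotone in the history of features. This is why dominated efforts become available. Accumulation strengthens the effect because an uneven stock gives the agent something to lose.

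**Imitation.** Under Algorithm 1 the agent strictly prefers to produce the prescribed features. Tie-breaking matters only among efforts with identical features. Such ties occur in the classroom matrix of [8], but not in Example 1.1.

**Noise and concealment.** As in [8], features are observed exactly and the agent cannot deliberately underperform. An agent who could hide his stock would have additional deviations, which our characterization does not cover.

**Other directions.** We have not tried to optimize $N_\varepsilon$. We leave open concave effort conversion, and the value without commitment when the hypothesis of Theorem 3.6 fails.

## References

1. D. Abreu. On the theory of infinitely repeated games with discounting. *Econometrica*, 1988.
2. J.-P. Benoît and V. Krishna. Finitely repeated games. *Econometrica*, 1985.
3. N. Collina, E. R. Arunachaleswaran and M. Kearns. Efficient Stackelberg strategies for finitely repeated games. arXiv:2207.04192.
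4. P. K. Dutta. A folk theorem for stochastic games. *J. Economic Theory*, 1995.
5. P. Dütting, T. Roughgarden and I. Talgam-Cohen. The complexity of contracts. *SIAM J. Computing*, 2021.
6. M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1976.
7. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
8. K. Harris, H. Heidari and Z. S. Wu. Stateful strategic regression. NeurIPS 2021. arXiv:2106.03827.
9. Z. Huang, L. Alkarmi and M. Liu. Multi-level strategic classification: incentivizing improvement through promotion and relegation dynamics. arXiv:2602.11439.
10. Z. Huang, L. Alkarmi and M. Liu. Sequential strategic classification with multi-stage selective classifiers. arXiv:2605.04202.
11. J. Kleinberg and M. Raghavan. How do classifiers induce agents to invest effort strategically? *ACM Trans. Economics and Computation*, 2020.
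12. R. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. EC 2003.
13. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
14. D. Ray. The time structure of self-enforcing agreements. *Econometrica*, 2002.
15. O. E. Williamson. Credible commitments: using hostages to support exchange. *American Economic Review*, 1983.
16. S. Zuo and P. Tang. Optimal machine strategies to commit to in two-person repeated games. AAAI 2015.

## A Proofs of Theorems 3.3, 3.5 and 4.1

Rescale $W$ so that $M=1$. Along any path, each coordinate of the stock is then nondecreasing and 1-Lipschitz.

The function $U(x,r)$ is nondecreasing in $x$ and $r$-Lipschitz for the sup norm. It is concave in $x$, because its objective is jointly concave in $(x,a)$. The integrand defining $U(x(u),1-u)$ lies in $[0,1]$. As $u$ increases, the growth of the stock raises this quantity at rate at most 1, and the shorter horizon lowers it at rate at most 1. Hence $u\mapsto U(x(u),1-u)$ is 1-Lipschitz and $D_e$ is 2-Lipschitz.

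### A.1 From play to plans

Identify a play $e_1,\dots,e_T$ with the path $e(u)=e_{\lceil uT\rceil}$, so that $x(t/T)=x_t/T$. Every averaging scheme satisfies
$$\min x_{t-1}\le y_t\le\max x_{t-1}+C. \tag{3}$$

**Lemma A.1.** Fix $t$, and put $u=t/T$ and $U=U(x(u),1-u)$.

- (a) $T^2R_e(u)-T\le\sum_{s>t}\max x_{s-1}\le T^2R_e(u)$.
- (b) Some continuation from $x_t$ has $\sum_{s>t}\min x_{s-1}\ge T^2U-T$.
- (c) Some fixed rules satisfy $\sum_{s>t}\theta_s^\top x_{s-1}\le T^2U$ for every continuation from $x_t$.

*Proof.* The sums in (a) and (b) are rescaled left Riemann sums of nondecreasing 1-Lipschitz functions. This gives (a). Averaging a continuous-time continuation over each round preserves the stocks at the ends of rounds. Therefore
$$T^2U-T\le\max_{e_{t+1},\dots,e_T}\sum_{s>t}\min x_{s-1}\le T^2U. \tag{4}$$
This gives (b). The middle term is the max-min value of the bi-affine function $\sum_{s>t}\theta_s^\top x_{s-1}$ on products of simplices, so the minimax theorem gives (c). ∎

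Let $\mathcal F_k$ be generated by $j_1,\dots,j_k$. Call a plan *$\eta$-stable* if $\mathbb ED_\tau\ge-\eta$ for every stopping time $\tau\in\{0,\dots,N\}$. Self-enforcing plans are 0-stable. Put
$$\eta_N=\frac1N+\sqrt{\frac{2\ln(N+1)}N}.$$

**Lemma A.2 (Sampling).** Given a path $e$, draw each $j_k$ independently from the average of $e$ over block $k$. Then $\mathbb E\lambda(\mathbf j)=\lambda(e)$ and
$$\mathbb E\max_k\big(D_e(k/N)-D_k(\mathbf j)\big)\le\eta_N .$$

*Proof.* The first claim is linearity. Replacing $e$ by its block averages preserves the stocks at block ends and moves other stocks by at most $1/N$. So it changes $D_e(k/N)$ by at most $1/N$.

On block-constant paths, the slack at $k/N$ is a convex function of the $N$ efforts, since $\max$ is convex and $U$ is concave. Jensen's inequality gives $\mathbb ED_k\ge D_e(k/N)-1/N$.

We use the bounded differences inequality [13; 7]: if a function $F$ of $N$ independent variables changes by at most $c$ when one variable changes, then $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2Nc^2/8}$ for all real $s$. Changing one letter moves every stock by at most $1/N$, so this applies to $D_k$ with $c=2/N$. For $s>0$, Jensen's inequality now gives
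$$\mathbb E\max_k(\mathbb ED_k-D_k)\le\frac{\ln(N+1)}s+\frac s{2N}.$$
Optimizing over $s$ completes the proof. ∎

**Lemma A.3.** Fix $N$, and take schemes and responses as in Theorem 3.5. For all large $T$, there is a $2\eta_N$-stable plan whose expected worth equals the principal's utility divided by $T$.

*Proof.* Apply Lemma A.2 to the realized play, and let the plan be the overall law of the sampled word. The agent can privately draw $j_k$ at the end of round $t_k=\lceil kT/N\rceil$. So, for any stopping time $\tau$, he can follow his response through round $t_\tau$ and then switch to the continuation in Lemma A.1(b).

By (3) and Lemma A.1(a), this deviation gains at least
$$-T^2\,\mathbb ED_e(t_\tau/T)-(C+1)T.$$
No deviation gains more than $o(T^2)$, so $\mathbb ED_e(t_\tau/T)\ge-o(1)$ uniformly in $\tau$. The Lipschitz bound and Lemma A.2 give $\mathbb ED_\tau(\mathbf j)\ge-\eta_N-o(1)$. ∎

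### A.2 Releasing the agent

Let $G_k(\mathbf j)\ge0$ be the largest increase in $R_{\mathbf j}(0)$ obtainable by changing the letters after position $k$. It is also the largest such increase in $R_{\mathbf j}(k/N)$. Changing one letter changes $R_{\mathbf j}(0)$ by at most $1/N$. Restoring letters $k+1,\dots,l$ in an optimal completion therefore shows that
$$G_l\ge G_k-(l-k)/N\qquad(l\ge k). \tag{5}$$

**Lemma A.4.** With $r=1-k/N$, every word satisfies $D_k+G_k\ge\gamma^2r^2/32$.

*Proof.* Put $x=x(k/N)$ and $w=\max x-\min x$. We exhibit a completion with the required slack.

Suppose $w\le\gamma r/4$. Repeating an action with an entry equal to 1 earns at least $r\min x+r^2/2$. By (1), the slack is at least $\gamma r^2/2-wr\ge\gamma r^2/4$.

Suppose $w>\gamma r/4$. Choose $i$ with $x_i=\max x$, and repeat an action attaining $M_i=\max_jV_{ij}$. After time $s$, the largest coordinate is at least $x_i+M_is$. Under any effort, the smallest coordinate at that time is at most $\min\{x_i+M_is,\ x_i-w+s\}$. So the slack is at least $\int_0^r(w-s)_+\,ds\ge\gamma^2r^2/32$. ∎

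Fix $\varepsilon\in(0,1)$ and put
$$\beta=\gamma^2\varepsilon^2/32,\qquad\delta=\varepsilon\beta^2/8 .$$
Let $N_\varepsilon$ be the least $N$ with $2\eta_N\le\varepsilon\delta$. It has the order stated in Theorem 3.3. Take $N\ge N_\varepsilon$. Since $\eta_N$ is decreasing, $2\eta_N\le\varepsilon\delta$ and $1/N\le\delta/2$.

Draw $\mathbf j$ from an $\varepsilon\delta$-stable plan, and define three random times.

- Let $\tau$ be the first $k$ with $\mathbb E[D_k\mid\mathcal F_k]<-\delta$, or $N$ if there is none.
- Independently, let $\zeta$ take each value $0,\dots,N-1$ with probability $\varepsilon/N$, and the value $N$ otherwise.
- The *release time* is $\sigma=\min\{\tau,\zeta,\lfloor(1-\varepsilon)N\rfloor\}$.

The *released word* $\mathbf j'$ keeps the first $\sigma$ letters of $\mathbf j$ and completes them so as to maximize $R_{\mathbf j'}(0)$.

**Lemma A.5 (Release).** We have $\mathbb E[1-\sigma/N]\le4\varepsilon$. Whenever the conditioning event has positive probability,
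$$\mathbb E[D_k(\mathbf j')\mid j_1,\dots,j_k,\ \sigma\ge k]\ge\delta. \tag{6}$$
The law of $\mathbf j'$ is self-enforcing.

*Proof.* Since $D_N=0$, stability gives $-\varepsilon\delta\le\mathbb ED_\tau\le-\delta\Pr(\tau<N)$. So $\Pr(\tau<N)\le\varepsilon$. Also $\Pr(\zeta<N)=\varepsilon$. Outside these two events, $1-\sigma/N\le\varepsilon+1/N\le2\varepsilon$. This proves the first claim.

Condition as in (6). The event $\{\tau\ge k\}$ is determined by the prefix, so $\mathbf j$ keeps its law given that prefix and remains independent of $\zeta$. Since $k\le(1-\varepsilon)N$, Lemma A.4 gives $D_k(\mathbf j)+G_k(\mathbf j)\ge\beta$. Moreover,
$$D_k(\mathbf j')=D_k(\mathbf j)+G_\sigma(\mathbf j).$$

If $\tau=k$, then $\sigma=k$ and $D_k(\mathbf j')\ge\beta\ge\delta$.

Otherwise $\mathbb E[D_k(\mathbf j)\mid\mathcal F_k]\ge-\delta$. Because $k+\beta N/2<N$, the event $\{\zeta\le k+\beta N/2\}$ has conditional probability at least $\varepsilon\beta/2$. On this event, (5) gives $D_k(\mathbf j')\ge\beta/2$. On its complement, independence and $G_\sigma\ge0$ give a conditional mean of at least $-\delta$. The overall mean is therefore at least $\varepsilon\beta^2/4-\delta=\delta$.

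Finally, on $\{\sigma<k\}$ we have $G_k(\mathbf j')=0$, so $D_k(\mathbf j')\ge0$ by Lemma A.4. On $\{\sigma\ge k\}$ the two words share their first $k$ letters, so (6) applies. Together these give (2) for $\mathbf j'$. ∎

### A.3 From plans to policies

**Lemma A.6.** Suppose an $\varepsilon\delta$-stable plan has expected worth $v$. For all large $T$, some adaptive policy has an exact best response giving the principal at least $(v-4\varepsilon)T-N$.

*Proof.* Block $k$ consists of the rounds with $(k-1)/N<t/T\le k/N$. Let $\hat x_t$ be the stock obtained by playing $j'_k$ throughout block $k$, for every $k$. Then $\hat x_t/T$ is within $N/T$ of the stock of the path $\mathbf j'$. Let $\hat\theta_t$ put all weight on the first largest coordinate of $\hat x_{t-1}$. The policy is as follows.

- In block $k\le\sigma$, announce $j_k$, post $\hat\theta_t$, and check that $o_t=\hat x_{t-1}+W_{j_k}$.
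- If the check fails in round $t$, publish and use the rules of Lemma A.1(c) for the stock $\hat x_t$.
- If all checks in the first $\sigma$ blocks pass, publish and use the remaining rules $\hat\theta_t$, with no further checks.

After either publication the agent faces a linear program, so he has a best continuation. By Assumption 2.1(b) and induction, any effort that passes a check yields the same score and stock as obedience. It remains to compare obedience with a first failure, in a round $t$ of block $k$.

At that point the agent knows $j_1,\dots,j_k$ and that $\sigma\ge k$. Let $U_k=U(x(k/N),1-k/N)$, where $x$ is the stock of the word. Below, the constants in $O(T)$ depend only on $N$ and $C$.

If he follows $\mathbf j'$ to the end, he earns at least $\max\hat x_{s-1}$ in each round $s$. By Lemma A.1(a) and (6), his expected remaining score is at least
$$T^2(U_k+\delta)-O(T).$$

If he fails, he earns $O(T)$ in round $t$, and his stock exceeds $\hat x_t$ by at most 1 in each coordinate. By Lemma A.1(c) and the Lipschitz bounds, his remaining score is at most
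$$T^2(U_k+1/N)+O(T).$$

Since $1/N\le\delta/2$, failing is strictly worse for large $T$. By backward induction, it is a best response to obey until release and then optimize.

The rounds before release give the principal at least $T(v-\mathbb E[1-\sigma/N])-N$ in expectation. Lemma A.5 finishes the proof. ∎

### A.4 Completing the proofs

*Theorems 3.3 and 3.5.* Self-enforcing plans exist: a word maximizing $R_{\mathbf j}(0)$ is one, by Lemma A.4. Applying Lemma A.6 to an optimal plan gives
$$\liminf_T\mathrm{OPT}_T/T\ge\rho_N-4\varepsilon.$$
Conversely, Lemmas A.3 and A.5 turn the schemes and responses of Theorem 3.5 into self-enforcing plans, losing at most $4\varepsilon$ in worth. So their utility per round has limit superior at most $\rho_N+4\varepsilon$. In particular, this bounds $\limsup_T\mathrm{OPT}_T/T$. Both inequalities hold for every $\varepsilon$ and every $N\ge N_\varepsilon$, which proves both theorems. ∎

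*Corollary 3.4.* For (a), Lemma A.2 gives an $\eta_N$-stable plan of worth $\lambda(e)$. Apply Lemma A.6 and let $\varepsilon\to0$. For (b), take an optimal self-enforcing plan with $N$ large, and use the Lipschitz bound on the slack. ∎

*Theorem 4.1.* Each value $R_{\mathbf j}(k/N)$ is the integral of an explicit piecewise linear function. By (4) with $T=N$, a linear program of polynomial size approximates each required value of $U$ from below to within $1/N$. This gives the running time.

The approximate program admits every self-enforcing plan, so its value $v$ is at least $\rho-4\varepsilon$. Its solution satisfies $\mathbb E[D_k\mid\mathcal F_k]\ge-1/N$. Hence that solution is $\varepsilon\delta$-stable and has $\tau=N$, and Algorithm 1 is exactly the policy of Lemma A.6. That lemma gives the stated utility and also $v\le\rho+4\varepsilon$. ∎

## B Proof of Theorem 3.6

Take the policy of Lemma A.6 for an optimal self-enforcing plan, with accuracy $\varepsilon/9$. Use the public draws to generate each release decision and each letter when it is due, with the appropriate conditional probabilities.

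At each public history, either monitoring is in progress or a fixed sequence of remaining rules is *in force*. The principal's strategy is to post the prescribed rule. If she ever posts a different rule, the sequence in force becomes that rule followed by uniform rules.

During monitoring the agent obeys. When a sequence is in force, he plays an action maximizing
$$\theta_t^\top W_j+\sum_{s>t}\theta_s^\top V_j .$$

This last choice is optimal whatever his stock is. During monitoring, all checks have passed, so his stock is the prescribed one and obedience is optimal by Lemma A.6. Thus the agent is sequentially rational.

By hypothesis, the principal receives zero in every round in which a fixed sequence is in force. Any deviation therefore gives her zero from that round onward, while conforming gives her at least zero. This holds whatever she believes about past efforts. The strategies, with any beliefs consistent with Bayes' rule, form the required equilibrium. ∎

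## C Proofs of Theorems 4.3 and 4.4

We no longer normalize $M$. Throughout, $r=1-u$.

### C.1 The upper bound and the threshold

Suppose $g<m$. Let $z(u)$ be the cumulative effort on $j$ along a path. Then $\max x(u)\le Mu-(M-g)z(u)$. Since $z$ is nonnegative and 1-Lipschitz, $\int_0^1z\ge z(1)^2/2$. By (1),
$$D_e(0)\le\tfrac12(M-g)\big(p-z(1)^2\big).$$
Corollary 3.4(b) and Jensen's inequality give $\rho\le\sqrt p<1$.

Suppose $g\ge m$. The path that always plays $j$ has $R_e(u)=g(1-u^2)/2$. By (1), $U(x(u),r)\le m(1-u^2)/2$. Corollary 3.4(a) gives $\rho=1$.

Suppose $g>m$. Put all weight on a feature $i$ with $V_{ij}=g$ while the features match repeated play of $j$, and use $\theta^*$ after a mismatch. Matching efforts yield the same scores and stocks as $j$.

A first mismatch in round $t<T$ gains at most $C$ in that round. In each later round $s$, it replaces a score of at least $g(s-1)$ by one of at most $m(s-1)+C$. The net loss is at least
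$$(g-m)\sum_{s=t+1}^T(s-1)-C(T-t+1)\ \ge\ (T-t)\Big(\frac{(g-m)T}2-2C\Big),$$
which is positive when $T>4C/(g-m)$. This proves Theorem 4.3. ∎

### C.2 The lower bound

Now suppose $V_j=g\mathbf 1$ with $g<m$, and put $q=1-p=(m-g)/(M-g)$. Divide effort between $j$ and an action with an entry equal to $M$. Let $h(u)$ be the cumulative effort on the latter. Then
$$\max x(u)\ge gu+(M-g)h(u),\qquad\theta^{*\top}x(u)\le gu+(m-g)h(u).$$
By (1), $D_e(u)\ge(M-g)Q_h(u)$, where
$$Q_h(u)=\int_u^1h-q\Big(rh(u)+\frac{r^2}2\Big),\qquad Q_h'=qr(1-h')-ph .$$

Let $h^*$ solve
$$h'=1-\frac{ph}{qr},\qquad h(0)=0,$$
until the first time $u_0$ at which $ph=qr/2$. Keep $h^*$ constant afterwards. Before $u_0$ its derivative lies in $[1/2,1]$, so it defines a valid path.

With $c=p/q$, the solution is $(r^c-r)/(1-c)$, or $-r\ln r$ if $c=1$. It follows that
$$1-u_0=(2p)^{q/(1-2p)}\in(0,1),\qquad h^*(1)=\frac{q(1-u_0)}{2p}=1-\varphi(p),$$
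where the first expression is read as $e^{-1/2}$ when $p=1/2$.

On $[u_0,1]$ we have $Q_{h^*}=r(ph^*-qr/2)\ge0$, with equality at $u_0$. On $[0,u_0]$ we have $Q_{h^*}'=0$, and hence $Q_{h^*}=0$. Corollary 3.4(a) gives $\rho\ge1-h^*(1)=\varphi(p)$.

### C.3 The lower bound is attained

Take the first matrix of Theorem 4.4. For an arbitrary path, possibly with idling, let $h$ be the cumulative effort on the second column. Write the stock as $(x_1,x_2)$. Then $x_1-x_2=(M-m)h\ge0$ and $U(x,r)=rx_2+mr^2/2$. For $s\ge u$,
$$x_1(s)\le x_1(u)+g(s-u)+(M-g)\big(h(s)-h(u)\big).$$
Integrating gives $D_e(u)\le(M-g)Q_h(u)$.

The functional $Q_h$ is affine in $h$. Take the mean of $h$ for the random paths in Corollary 3.4(b), let $\kappa\to0$, and pass to a uniformly convergent subsequence. This gives a nondecreasing 1-Lipschitz function $h$ with
$$h(0)=0,\qquad Q_h\ge0,\qquad h(1)\le1-\rho .$$

Put $Z(u)=\int_u^1(h-h^*)$. On $[0,u_0]$,
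$$Z+qrZ'=Q_h-Q_{h^*}\ge0 .$$
So $r^{-1/q}Z$ is nondecreasing there. Since $Z(0)=Q_h(0)\ge0$, we obtain $Z(u_0)\ge0$. On $[u_0,1]$, the function $h$ is nondecreasing and $h^*$ is constant, so $h(1)\ge h^*(1)$. Hence $\rho\le\varphi(p)$.

### C.4 The upper bound is attained

Take the second matrix, which has the same parameters $M$ and $m$. Play its third column until time $1-\sqrt p$, and $j$ afterwards. With $h(u)=\min\{u,1-\sqrt p\}$, the stock is $(gu+(M-g)h(u),\ gu)$. The second feature bounds $U$ by $rgu+mr^2/2$, so
$$D_e(u)\ge(M-g)\Big(\int_u^1h-\frac{qr^2}2\Big).$$
Since $h$ is nondecreasing, $\int_u^1h\ge r\int_0^1h=rq/2$. The slack is therefore nonnegative, and Corollary 3.4(a) gives $\rho\ge\sqrt p$. This completes the proof of Theorem 4.4. ∎

## D Proof of Theorem 4.2

All instances in this appendix have $\Omega=I$. A *schedule* is a Lipschitz curve $S$ with $S(0)=0$ whose derivative lies in the simplex over features.

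### D.1 Removing the incentive constraints

Take a base instance with entries in $[0,3/4]$ and with some action of value 1. Define $B=\sup_e[\lambda(e)+R_e(0)]$. Write $\max x(u)=\max_{\theta(u)}\theta(u)^\top x(u)$, put $S(r)=\int_{1-r}^1\theta$, and exchange the order of integration. This gives
$$B=\sup_S\int_0^1\max_j\big[\lambda_j+V_j^\top S(r)\big]dr, \tag{7}$$
where $S$ ranges over schedules.

For $m\in[0,3/4]$, form an instance $I_m$ by adding:

- a new feature, on which all base actions have entry 0;
- a new action of value 0, with entry $m$ on the new feature and 1 on every other feature.

Then $I_m$ has maximum entry 1 and minimax rate $m$, so $\gamma\ge1/4$. The additions do not change (7). Indeed, the new action contributes at most $r\le1$, and weight on the new feature does nothing for the base actions. Corollary 3.4(b) at $u=0$ therefore gives
$$\rho(I_m)+m/2\le B.$$

Conversely, suppose a base path has $R_e(0)\ge m/2$. Its new feature stays at zero and $\max x$ is nondecreasing, so in $I_m$
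$$D_e(u)\ge(1-u)R_e(0)-m(1-u)^2/2\ge0 .$$
Hence $\rho(I_m)\ge\lambda(e)$. Every base path has $2R_e(0)\le3/4$. So the maximum of $\rho(I_m)+m/2$ over multiples $m$ of $\varepsilon$ in $[0,3/4]$ lies in $[B-\varepsilon/2,B]$.

A fully polynomial scheme for $\rho$ would thus give one for $B$.

### D.2 Encoding a cut

Unweighted Max-Cut is NP-hard [6]. Take a graph with vertices $1,\dots,L$, with $E\ge1$ edges, and with maximum cut size $c^*$. Use features $v^+$ and $v^-$ for each vertex, and one further feature $*$. Put $H=2L+E+2$ and $A=2E^2(L+1)$.

Give each *slot* $\ell=1,\dots,H$ a set $J_\ell$ of linear forms, as follows.

- Slot $2v-1$ has the form $-A(S_{v^+}+S_{v^-})$, and slot $2v$ has its negative.
- Slot $2L+1$ has the form $-AS_*$, and slot $H$ has its negative.
- The other $E$ slots correspond to the edges. Edge $vw$ has the two forms $S_{v^+}+S_{w^-}$ and $S_{v^-}+S_{w^+}$.

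For schedules on $[0,H]$, define
$$B_1=\sup_S\sum_\ell\int_{\ell-1}^\ell\max_{f\in J_\ell}f(S(r))\,dr .$$
We claim that
$$0\le B_1-A(L+E+1)-2E-2c^*\le1. \tag{8}$$

Say that the window $[2v-2,2v]$ *owns* the features $v^\pm$, and the window $[2L,H]$ owns $*$. For a window $[a,b]$, let $\psi(r)$ be the total mass of $S(r)$ on its own features. The first and last slots of the window together contribute
$$A\int_a^b\min\{r-a,\ b-r,\ 1\}\,\psi'(r)\,dr .$$
If every window adds mass only to its own features, these contributions sum to $A(L+E+1)$. Choosing the signs according to a maximum cut then earns 4 on each cut edge and 2 on each other edge. This proves the lower bound in (8).

For a general schedule, let $\mu$ be the total mass that windows add to features they do not own. Put $t=E/A<1$. The weight $\min\{r-a,b-r,1\}$ is below $t$ on a set of measure $2t$ in each window. So the first and last slots lose, in total, at least
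$$At\big(\mu-2t(L+1)\big)=E\mu-1 .$$

Let $\pi_{v^\pm}$ be the masses added to $v^\pm$ in their own window, so that $\pi_{v^+}+\pi_{v^-}\le2$. The edge slots contribute at most
$$E\mu+\sum_{vw}\max\{\pi_{v^+}+\pi_{w^-},\ \pi_{v^-}+\pi_{w^+}\}.$$
The sum is convex and nondecreasing in $\pi$. It is therefore maximized with each pair equal to $(2,0)$ or $(0,2)$, and is at most $2E+2c^*$. This proves (8).

### D.3 Realizing the slots by actions

Put $\nu=1/(64A^2H^3)$, and identify each form with its coefficient vector. For every $\ell$ and $f\in J_\ell$, create a base action with
$$V_{\ell,f}=\frac{\ell\mathbf 1+\nu f}{2H},\qquad\lambda_{\ell,f}=1-\frac{\ell(\ell-1)}{4H^2}.$$
All entries lie in $[0,3/4]$, and the action of slot 1 has value 1. Rescaling time and mass by $H$ in (7) gives
$$2H^3(B-1)=\sup_S\int_0^H\max_{\ell,\ f\in J_\ell}\Big[\ell r-\frac{\ell(\ell-1)}2+\nu f(S(r))\Big]dr .$$

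The term $\ell r-\ell(\ell-1)/2$ is largest at $\ell=\lceil r\rceil$, by a margin of at least $\operatorname{dist}(r,\mathbb Z)$. Also $|f(S(r))|\le AH$. So restricting the maximum to $\ell=\lceil r\rceil$ changes the integrand only on a set of measure at most $4\nu AH^2$, and there by at most $2\nu AH$. Consequently,
$$0\le2H^3(B-1)-\frac12\sum_{\ell=1}^H\ell^2-\nu B_1\le8\nu^2A^2H^3=\frac\nu8 .$$

Knowing $B$ to within the inverse-polynomial error $\nu/(16H^3)$ therefore determines $B_1$ to within $1/4$. By (8), this determines $c^*$. ∎
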